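\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\sK}{\mathcal K}
\newcommand{\sX}{\mathcal X}
\newcommand{\sU}{\mathcal U}
\newcommand{\sS}{\mathcal S}
\newcommand{\sN}{\mathcal N}
\newcommand{\Be}{B_{\rm e}}
\newcommand{\De}{D_{\rm e}}
\newcommand{\rd}{{\rm d}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\title{Existence and continuation for Lur'e systems\\ with feedthrough and non-convex fibres}
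\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Guiver and Logemann proved existence of solutions and a blow-up property for Lur'e systems with feedthrough, assuming that the nonlinearity maps each fibre of the output equation onto a convex set. Keeping their integrability and radial unboundedness assumptions, we prove a more general theorem and use it to delete convexity in three situations. If the fibres are non-empty and the input reaches every output direction that the state reaches, convexity is almost surely unnecessary after an arbitrarily small Brownian perturbation of the input. If the output equation is locally Lipschitz and has non-zero degree, convexity is unnecessary for an explicit deterministic class of rough inputs. If the nonlinearity is piecewise smooth, then, for almost every feedthrough matrix, non-zero degree suffices for all inputs. Conversely, for a time-independent, monotone and surjective scalar output equation, convexity is necessary and sufficient for existence for all linear parts and all inputs.

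\textbf{Keywords.} Brouwer degree, differential inclusions, dither, existence of solutions, feedthrough, Lur'e systems

\textbf{MSC (2020).} 34A09, 34A12, 34A60, 47H11, 93C10.

\section{Introduction}

A Lur'e system is a linear control system in feedback with a static nonlinearity. When the linear part has feedthrough, the loop contains an implicit algebraic equation, and solutions need not exist. The systems studied here are
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=Ax(t)+Bf(t,y(t))+\Be v(t),\qquad x(t_0)=x^0,\\
y(t)&=Cx(t)+Df(t,y(t))+\De v(t),
\end{aligned}
\end{equation}
with state $x(t)\in\R^n$, output $y(t)\in\R^p$, input $v\in L^\infty_{\rm loc}(\R_+,\R^{m_{\rm e}})$ and a Carath\'eodory function $f:\R_+\times\R^p\to\R^m$. With
\[
F_t(\xi):=F(t,\xi):=\xi-Df(t,\xi)\quad\text{and}\quad W:=\im(C,\De),
\]
the output equation says that $y(t)$ lies in the fibre of $F_t$ over the point $Cx(t)+\De v(t)\in W$.

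The most general existence theorem for \eqref{eq:sys} known to us is due to Guiver and Logemann \cite[Theorem 4.10]{GL}, who also survey the earlier control literature. Besides an integrability condition on $f$ and radial unboundedness of $F_t$, it assumes that $f(t,F_t^{-1}(w))$ is non-empty and convex for all $w\in W$. Since $F_t^{-1}(w)=w+Df(t,F_t^{-1}(w))$, the fibres must then be convex too. This already excludes $F_t(\xi)=\xi-2\tanh\xi$. We address three questions.
\begin{itemize}
\item[(a)] For which inputs can the convexity assumption be deleted?
\item[(b)] For which feedthrough matrices can it be deleted, whatever the input?
\item[(c)] When is it necessary?
\end{itemize}

Several results outside control theory bear on these questions. Non-convex differential inclusions are solvable under lower semicontinuity, see Bressan \cite{Br}, and under mixed conditions which ask at each point for either convexity or lower semicontinuity, see \cite{Ol,To}. At a fold value of $F_t$, the map $F_t^{-1}$ typically has neither property. Bielawski and G\'orniewicz \cite{BG} used essential fixed points to solve implicit differential equations whose algebraic solution sets are zero-dimensional. Discontinuities are known to be harmless when trajectories cannot dwell on them, see for example \cite{CP}, and Davie \cite{Da} treated bounded measurable vector fields perturbed by a single Brownian path. The smoothing effect of dither is classical in control \cite{ZS}.

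Our main result, Theorem \ref{thm:main}, contains \cite[Theorem 4.10]{GL}. It imposes convexity only on suitable parts of the fibres, and only over sets in which the input forces $Cx+\De v$ to spend most of its time. Under the same integrability and radial unboundedness assumptions as in \cite{GL}, it yields the following answers to (a) and (b).

If the fibres over $W$ are non-empty and $\im C\subset\im\De$, convexity can be deleted for almost every Brownian perturbation of any input (Theorem \ref{thm:noise}). If $F$ is locally Lipschitz and $F_t$ has non-zero degree, it can be deleted whenever $\De v$ spends zero time on every Lipschitz moving hypersurface (Theorem \ref{thm:rough}). Neither result restricts the shape of the fibres or of their components. If $f$ is piecewise smooth, then, for almost every $D$, non-zero degree suffices for all inputs (Theorem \ref{thm:generic}).

We answer (c) for time-independent $f$ and monotone surjective $F:\R\to\R$. Whenever convexity fails, there are a linear part with $n=3$ and a bounded input for which an initial-value problem has no solution (Theorem \ref{thm:converse}). Uniqueness is not considered in this paper.

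The proofs borrow three ideas. The moving grid in the proof of Theorem \ref{thm:main} is a form of Bressan's directional continuity \cite{Br}. The degree is used as in \cite{BG,Ki}. Lemma \ref{lem:generic} is a generic projection statement in the spirit of Mather \cite{Ma}. The probabilistic content of Theorem \ref{thm:noise} is entirely an estimate of Davie.

Section \ref{sec:pre} gathers tools from measure theory and degree theory. Section \ref{sec:def} fixes the solution concept and the assumptions. Questions (a) and (b) are treated in Section \ref{sec:main}, and (c) in Section \ref{sec:nec}. The Appendix proves Lemma \ref{lem:generic}.

\section{Preliminaries}\label{sec:pre}

We write $|E|$ for the Lebesgue measure of a set $E$, $\B(z,\rho)$ for open balls, and $s^\pm:=\max\{\pm s,0\}$. Let $T\subset\R^q$ be Lebesgue measurable and $Y$ a Polish space. A subset of $T\times Y$ is \emph{product measurable} if it belongs to the product of the Lebesgue and Borel $\sigma$-algebras. We use the projection and selection theorems in the following form \cite[Theorems III.22 and III.23]{CV}.

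\begin{theorem}\label{thm:sel}
If $G\subset T\times Y$ is product measurable, then its projection $T'$ onto $T$ is Lebesgue measurable, and $G$ contains the graph of a Lebesgue measurable map $T'\to Y$.
\end{theorem}

For $N\in\N$, let $\sX_N$ be the set of functions on $[0,N]$ that are bounded by $N$ and have Lipschitz constant at most $N$. The Euclidean target space will be clear from the context. This set is compact in the uniform norm. Extending functions by constants, we regard $\sX_N$ as a subset of $\sX_{N+1}$.

\begin{lemma}\label{lem:trunc}
For all $R,\delta>0$ there is $N$ with the following property. If $x$ is absolutely continuous on a compact interval $I\subset[0,R]$ and $\|x\|_{L^\infty}+\|\dot x\|_{L^1}\le R$, then $x$ agrees with an element of $\sX_N$ outside a subset of $I$ of measure at most $\delta$.
\end{lemma}
\begin{proof}
Take $N\ge\max\{R,2R/\delta\}$. The uncentred maximal function of $\|\dot x\|$ exceeds $N$ on an open set of measure at most $2R/N$. On the rest of $I$, the function $x$ is $N$-Lipschitz. Interpolate linearly across the gaps and extend by constants.
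\end{proof}

Davie \cite[Lemma 3.3]{Da} proved the following for a standard Brownian motion $\beta$ in $\R^q$. For every $\varepsilon>0$ there is $\eta>0$ such that, if $O\subset(0,1)\times\R^q$ is open and $|O|<\eta$, then, with probability at least $1-\varepsilon$,
\[
|\{t\in[0,1]:(t,\beta(t)+u(t))\in O\}|\le\varepsilon\quad\text{for all $1$-Lipschitz }u:[0,1]\to[-1,1]^q.
\]

\begin{lemma}\label{lem:davie}
Let $\beta$ be a Brownian motion in $\R^q$ with non-singular covariance. Let $O^1\supset O^2\supset\cdots$ be open in $\R_+\times\R^q$, with $|O^k|\to0$. Almost surely, for every $N$,
\[
\lim_{k\to\infty}\ \sup_{u\in\sX_N}|\{t\in[0,N]:(t,\beta(t)+u(t))\in O^k\}|=0.
\]
\end{lemma}
\begin{proof}
After a linear change of variables, $\beta$ is standard. Divide $[0,N]$ into intervals $[t_i,t_i+h]$ with $N\sqrt h\le1/2$. Each $u(t_i)$ is within $\sqrt h/2$ of a point $u_*$ of a fixed finite set. The function $s\mapsto(u(t_i+hs)-u_*)/\sqrt h$ is then $1$-Lipschitz and bounded by $1$ on $[0,1]$. For each $i$ and $u_*$, condition on $\beta(t_i)$ and apply Davie's estimate to $(\beta(t_i+hs)-\beta(t_i))/\sqrt h$ and the corresponding translate and rescaling of $O^k$. The supremum therefore tends to $0$ in probability. It decreases with $k$, so it tends to $0$ almost surely.
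\end{proof}

Let $g:\R^p\to\R^p$ be continuous. We call $g$ \emph{light} if no fibre contains a compact connected set with more than one point. If $g$ is radially unbounded, the Brouwer degree $\deg(g,\B(0,\rho),w)$ has the same value for all $w$ and all $\rho$ with $g^{-1}(w)\subset\B(0,\rho)$. We denote this value by $\deg g$; see \cite[Chapter 1]{De} for the properties of the degree.

Let $\sK$ be a family of non-empty compact sets, each contained in a single fibre of $g$. We say that $\sK$ is \emph{persistent for $g$ over} $P\subset\R^p$ if every fibre over $P$ contains a member of $\sK$ and, for every open $U\subset\R^p$, the set
\[
\{w\in P: U\cap g^{-1}(w)\text{ contains a member of }\sK\}
\]
is relatively open in $P$. Persistence over $P$ implies persistence over every subset of $P$. If $\sigma$ is a continuous right inverse of $g$ on $P$, then the singletons $\{\sigma(w)\}$ form a persistent family.

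\begin{lemma}\label{lem:pers}
Let $g:\R^p\to\R^p$ be continuous and radially unbounded.

{\bf (1)} The non-empty fibres form a persistent family over $g(\R^p)$.

{\bf (2)} If $\deg g\ne0$, then some family of connected sets is persistent over $\R^p$.
\end{lemma}
\begin{proof}
(1) The map $g$ is closed, and $g^{-1}(w)\subset U$ precisely when $w\notin g(\R^p\setminus U)$.

(2) We use essential components, as in \cite{Ki}. For a relatively clopen set $S\subset g^{-1}(w)$, put $\iota(S):=\deg(g,V,w)$, where $V\supset S$ is any bounded open set with $\overline V\cap g^{-1}(w)=S$. The index $\iota$ is finitely additive, and $\iota(g^{-1}(w))=\deg g$. Let $\sK$ consist of those components $K$ of fibres for which every neighbourhood of $K$ contains a clopen subset of the same fibre with non-zero index.

Every clopen $S$ with $\iota(S)\ne0$ contains a member of $\sK$. To see this, list the countably many clopen subsets of the compact fibre as $S_1,S_2,\dots$. Put $K_0:=S$, and let $K_j$ be one of $K_{j-1}\cap S_j$ and $K_{j-1}\setminus S_j$ having non-zero index. Then $K:=\bigcap_jK_j$ is non-empty and is a quasi-component of a compact metric space, hence a component. Each neighbourhood of $K$ contains some $K_j$, so $K\in\sK$.

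In particular, every fibre contains a member of $\sK$. Suppose that $U\cap g^{-1}(w)$ contains one. Choose a clopen $S\subset U$ of non-zero index and a set $V\subset U$ as above. For $w'$ near $w$, we have $w'\notin g(\partial V)$ and $\deg(g,V,w')=\iota(S)$. Thus $V\cap g^{-1}(w')$ is clopen, has non-zero index, and contains a member of $\sK$.
\end{proof}

\section{Lur'e systems with non-convex fibres: definitions and assumptions}\label{sec:def}

We adopt the solution concept of \cite{GL}. A \emph{pre-trajectory} on $[t_0,\tau)$ is a triple $(v,x,y)$ such that $x$ is locally absolutely continuous, $y$ and $f(\cdot,y(\cdot))$ are locally integrable, and the two equations in \eqref{eq:sys} hold almost everywhere. It is \emph{maximally defined} if it has no proper extension with the same input. Every pre-trajectory has a maximally defined extension \cite[Proposition 3.1]{GL}. The system is \emph{forward complete} if $\tau=\infty$ for all maximally defined pre-trajectories. We call it \emph{solvable for $v$} if, for all $t_0\ge0$ and $x^0\in\R^n$, there is a pre-trajectory $(v,x,y)$ with $x(t_0)=x^0$.

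The hypotheses of \cite[Theorem 4.10]{GL} are the following, where we allow a null set of times in (A1) and (A3).
\begin{itemize}
\item[\bf(A0)] For each compact $K\subset\R^p$ there is $\varphi\in L^1_{\rm loc}(\R_+)$ with $\|f(t,\xi)\|\le\varphi(t)$ on $\R_+\times K$.
\item[\bf(A1)] $W\subset F_t(\R^p)$ for almost every $t$.
\item[\bf(A2)] $\|F_t(\xi)\|\to\infty$ as $\|\xi\|\to\infty$, uniformly for $t$ in compact sets.
\item[\bf(A3)] For almost every $t$, the set $f(t,F_t^{-1}(w))$ is convex for all $w\in W$.
\end{itemize}

As in \cite{GL}, blow-up is a consequence of solvability. We need this for one input at a time.

\begin{proposition}\label{pro:blow}
Assume {\rm(A0)} and {\rm(A2)}, and let \eqref{eq:sys} be solvable for $v$. If $(v,x,y)$ is maximally defined on $[t_0,\tau)$ and $\tau<\infty$, then
\begin{equation}\label{eq:blow}
\lim_{t\uparrow\tau}\|x(t)\|=\infty,\qquad\int_{t_0}^\tau\|Bf(t,y(t))\|\,\rd t=\infty,\qquad y\notin L^\infty([t_0,\tau),\R^p).
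\end{equation}
\end{proposition}
\begin{proof}
Let $R>0$. On the set where $\|x\|\le R$, the output is essentially bounded by (A2), so $f(\cdot,y(\cdot))$ and $\dot x$ are integrable there by (A0). Hence $\min\{\|x\|,R\}$ has an integrable derivative and a limit at $\tau$. As $R$ is arbitrary, $\|x(t)\|$ has a limit in $[0,\infty]$.

If this limit were finite, then $y$, $f(\cdot,y(\cdot))$ and $\dot x$ would be integrable on $[t_0,\tau)$. We could append a pre-trajectory starting from $x(\tau-)$, contradicting maximality. This proves the first assertion. The second follows by variation of parameters, and the third follows from the second and (A0).
\end{proof}

The next notion records where an input confines the right-hand side of the output equation. An \emph{exhaustion for $v$} is an increasing sequence of product measurable sets $P^k\subset\R_+\times W$, with closed sections $P^k_t\subset W$, such that
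\begin{equation}\label{eq:exh}
\lim_{k\to\infty}\ \sup_{x\in\sX_N}|\{t\in[0,N]:Cx(t)+\De v(t)\notin P^k_t\}|=0\qquad\forall\,N\in\N.
\end{equation}
The \emph{trivial exhaustion} $P^k_t=W$ is an exhaustion for every input.

Assumption (A3) cannot simply be omitted, even when all fibres are finite.

\begin{example}\label{ex:zero}
Let $m=p=2$, $D=I$ and $f(\xi)=\xi-F(\xi)$, where
\[
F(\xi)=\big((\sign\xi_1)\min\{|\xi_1|,|\xi_2|\},\ 1+|\xi_2|-|\xi_1|\big)^\top.
\]
This map is continuous, piecewise affine, surjective and radially unbounded. Its fibres are finite, because $F(\xi)$ determines $|\xi_1|$ and $|\xi_2|$. Take $n=m_{\rm e}=1$, $A=0$, $B=(-1,0)$, $\Be=1$, $C=(1,0)^\top$ and $\De=0$. The output equation gives $|y_1|=1+|y_2|$ and $x=(\sign y_1)|y_2|$, and so $\dot x=-\sign y_1+v$. While $|v|<1$, we have both $x\dot x\le0$ and $\dot x\ne0$. Hence there is no pre-trajectory with $x(0)=0$ if $|v|<1$ near $t=0$. \hfill$\Diamond$
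\end{example}

\section{Lur'e systems with non-convex fibres: existence results}\label{sec:main}

We state the main theorem, derive its consequences, and prove it in Subsection \ref{sub:proof}.

\begin{theorem}\label{thm:main}
Assume {\rm(A0)} and {\rm(A2)}, and let $(P^k)$ be an exhaustion for $v\in L^\infty_{\rm loc}(\R_+,\R^{m_{\rm e}})$. Suppose that, for almost every $t$, there is a family $\sK_t$ which is persistent for $F_t$ over each $P^k_t$ and such that $Bf(t,K)$ is convex for all $K\in\sK_t$. Then:

{\bf (1)} For all $t_0\ge0$ and $x^0\in\R^n$, there is a maximally defined pre-trajectory $(v,x,y)$ with $x(t_0)=x^0$.

{\bf (2)} Every maximally defined pre-trajectory $(v,x,y)$ on a bounded interval $[t_0,\tau)$ satisfies \eqref{eq:blow}.
\end{theorem}

\begin{remark}
The trivial exhaustion and statement (1) of Lemma \ref{lem:pers} give \cite[Theorem 4.10]{GL}. With a general exhaustion, the same choice of $\sK_t$ shows that (A1) and (A3) are needed only for $w\in\bigcup_kP^k_t$. Theorem \ref{thm:main} requires neither persistence over this union nor measurable dependence of $\sK_t$ on $t$. \hfill$\Diamond$
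\end{remark}

\subsection{Rough inputs}

In the first application, (A3) is deleted and no other assumption on $f$ or $D$ takes its place.

\begin{theorem}\label{thm:noise}
Assume {\rm(A0)--(A2)} and $\im C\subset\im\De$. Let $v^0\in L^\infty_{\rm loc}(\R_+,\R^{m_{\rm e}})$, let $\varepsilon>0$, and let $\beta$ be a standard Brownian motion in $\R^{m_{\rm e}}$. Almost surely, statements {\rm(1)} and {\rm(2)} of Theorem \ref{thm:main} hold for $v=v^0+\varepsilon\beta$.
\end{theorem}

The exceptional set of paths does not depend on $(t_0,x^0)$. The range condition holds, for instance, when every output is subject to its own disturbance. Example \ref{ex:zero} shows that it cannot be omitted.

\begin{proof}
If $W=\{0\}$, use the trivial exhaustion and one point of each fibre $F_t^{-1}(0)$. Otherwise, (A1) and Theorem \ref{thm:sel} give a Lebesgue measurable function $\sigma$, defined almost everywhere on $\R_+\times W$, such that
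\[
F_t(\sigma(t,u))=u+\De v^0(t).
\]
By Lusin's theorem, there are closed sets $E^1\subset E^2\subset\cdots$ on each of which $\sigma$ is defined and continuous, and whose complements $O^k$ in $\R_+\times W$ satisfy $|O^k|\to0$. Put
\[
P^k_t:=\{u+\De v^0(t):(t,u)\in E^k\}.
\]
The singletons $\{\sigma(t,u)\}$ form a persistent family over each $P^k_t$. Since $W=\im\De$, the process $\varepsilon\De\beta$ is a Brownian motion in $W$ with non-singular covariance. Moreover, $Cx(t)+\De v(t)\notin P^k_t$ if, and only if, $(t,\varepsilon\De\beta(t)+Cx(t))\in O^k$. By Lemma \ref{lem:davie}, \eqref{eq:exh} holds almost surely, and Theorem \ref{thm:main} applies.
\end{proof}

The exceptional set in Theorem \ref{thm:noise} depends on $f$. We now give a deterministic condition on the input which does not. Call a measurable function $d:\R_+\to\R^p$ \emph{unrectifiable} if, for every locally Lipschitz $G:\R_+\times\R^{p-1}\to\R^p$,
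\begin{equation}\label{eq:unrect}
d(t)\notin G(t,\R^{p-1})\quad\text{for almost every }t.
\end{equation}
For $p=1$, this means that $d$ agrees with no Lipschitz function on a set of positive measure. Note that $\De v$ can be unrectifiable only if $\De$ is surjective.

\begin{theorem}\label{thm:rough}
Assume {\rm(A0)} and {\rm(A2)}. Let $F$ be locally Lipschitz in $(t,\xi)$, with $\deg F_t\ne0$ for almost every $t$. Then statements {\rm(1)} and {\rm(2)} of Theorem \ref{thm:main} hold for every input $v$ such that $\De v$ is unrectifiable.
\end{theorem}
\begin{proof}
Write the union of the hyperplanes $\{\xi_i=q\}$, where $1\le i\le p$ and $q\in\mathbb Q$, as a union of non-empty compact sets $H_1,H_2,\dots$, each lying in one of these hyperplanes. For $k,l\in\N$, $\delta\ge0$ and $x\in\sX_k$, put
\[
\theta_{k,l,\delta}(x):=|\{t\in[0,k]:\dist(Cx(t)+\De v(t),F_t(H_l))\le\delta\}|.
\]
Apply \eqref{eq:unrect} to the restriction of $(t,\xi)\mapsto F_t(\xi)-Cx(t)$ to the hyperplane containing $H_l$. This gives $\theta_{k,l,0}(x)=0$. By Fatou's lemma, the functions $\theta_{k,l,\delta}$ are upper semicontinuous on the compact set $\sX_k$. They decrease pointwise to $0$ as $\delta\downarrow0$, hence uniformly, by Dini's theorem.

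Choose $\delta_{k,l}>0$, decreasing in $k$, such that $\theta_{k,l,\delta_{k,l}}\le2^{-k-l}$ on $\sX_k$. Then
\[
P^k_t:=\{w\in W:\dist(w,F_t(H_l))\ge\delta_{k,l}\text{ for all }l\}
\]
defines an exhaustion for $v$. Every point of a fibre over $\bigcup_kP^k_t$ has only irrational coordinates, so connected subsets of such a fibre are singletons. Let $\sK_t$ consist of those members of the family in statement (2) of Lemma \ref{lem:pers} which lie over $\bigcup_kP^k_t$. Theorem \ref{thm:main} now applies.
\end{proof}

\begin{example}\label{ex:dither}
Let $t_1,t_2,\dots$ be the binary digits of the fractional part of $t$, and define $d:\R_+\to[0,1]^p$ by
\[
d_\nu(t):=\sum_{i\ge1}2^{-i}\,t_{i(p+1)+\nu},\qquad\nu=1,\dots,p.
\]
On a dyadic interval $J$ of length $2^{-k}$, the function $d$ is uniformly distributed in a box of volume at least $2^{-kp/(p+1)}$. For $G$ as in \eqref{eq:unrect}, fixed $R\in\N$ and $J\subset[0,R]$, the set $G(J\times[-R,R]^{p-1})$ has volume $O(2^{-k})$, uniformly in $J$. The proportion of $J$ on which $d$ lies in this set is therefore $O(2^{-k/(p+1)})$. Letting $k\to\infty$ and then $R\to\infty$ shows that $d$ is unrectifiable.

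If $\De$ has a right inverse $\De^+$, then Theorem \ref{thm:rough} applies to $v=v^0+\varepsilon\De^+d$ for every locally Lipschitz $v^0$ and every $\varepsilon\ne0$. Thus one fixed bounded dither serves all nonlinearities covered by that theorem. \hfill$\Diamond$
\end{example}

\subsection{Arbitrary inputs}

With the trivial exhaustion, the conclusions hold for every input. For light maps, the next corollary is a counterpart for \eqref{eq:sys} of the result of \cite{BG}.

\begin{corollary}\label{cor:all}
Assume {\rm(A0)} and {\rm(A2)}.

{\bf (1)} Let $\deg F_t\ne0$ for almost every $t$. If $F_t$ is light for almost every $t$, or if $\operatorname{rank}B\le1$, then the conclusions of Theorem \ref{thm:main} hold for every input.

{\bf (2)} If $m=p=1$, then \eqref{eq:sys} is solvable for every input if, and only if, {\rm(A1)} holds.
\end{corollary}
\begin{proof}
(1) Use the family in statement (2) of Lemma \ref{lem:pers}. Each set $Bf(t,K)$ is a point or a connected subset of a line, and so is convex.

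(2) Assume (A1). If $W=\{0\}$, take one point of each fibre $F_t^{-1}(0)$ in Theorem \ref{thm:main}. If $W=\R$, then $\deg F_t=\pm1$ for almost every $t$, and (1) applies.

Suppose that (A1) fails. If $W=\{0\}$, the output equation has no solution on a set of times of positive measure. If $W=\R$, there are $c\in\R$ and a set of times of positive measure on which $F_t\ge c$, say, the case $F_t\le c$ being similar. In that case, choose $x^0$ and a constant $v$ with $Cx^0+\De v<c$. In both cases, no pre-trajectory starts from $x^0$ at a density point of the set of times in question.
\end{proof}

Call a continuous map $\R^p\to\R^m$ \emph{piecewise smooth} if its graph is covered by countably many $C^\infty$ submanifolds of $\R^{p+m}$ of dimension at most $p$. Smooth maps, piecewise affine maps and their compositions are examples. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:generic}
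If $f(t,\cdot)$ is piecewise smooth for almost every $t$, then, for almost every $D\in\R^{p\times m}$, the map $F_t$ is light for almost every $t$.
\end{lemma}

\begin{theorem}\label{thm:generic}
Assume {\rm(A0)}, and let $f(t,\cdot)$ be piecewise smooth for almost every $t$. There is a null set $\sN\subset\R^{p\times m}$, depending only on $f$, such that the following hold for all $D\notin\sN$ and all $A,B,\Be,C,\De$.

{\bf (1)} If {\rm(A2)} holds and $\deg F_t\ne0$ for almost every $t$, then the conclusions of Theorem \ref{thm:main} hold for every input.

{\bf (2)} If $\|f(t,\xi)\|/\|\xi\|\to0$ as $\|\xi\|\to\infty$, locally uniformly in $t$, then \eqref{eq:sys} is solvable for every input and is forward complete.
\end{theorem}
\begin{proof}
Statement (1) follows from Lemma \ref{lem:generic} and Corollary \ref{cor:all}. In the situation of (2), fix a compact time interval. For large $\|\xi\|$, both $\|f(t,\xi)\|$ and $\|Df(t,\xi)\|$ are at most $\|\xi\|/2$. This gives (A2), and the linear homotopy to the identity gives $\deg F_t=1$. Together with (A0), it also gives $\|f(t,\xi)\|\le\varphi(t)+\|F_t(\xi)\|$ for all $\xi$, with $\varphi$ integrable. By Gronwall's lemma, the state of every pre-trajectory is bounded on bounded intervals, which excludes \eqref{eq:blow}.
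\end{proof}

\begin{example}
Let $m=p$ and $f(\xi)=(\tanh\xi_1,\dots,\tanh\xi_p)^\top$. Here one can take $\sN=\emptyset$, so solutions exist globally for \emph{every} $D$.

Indeed, suppose that a fibre $F^{-1}(w)$ is not discrete. By the curve selection lemma for real analytic sets, it contains a non-constant analytic arc $\xi(s)$. Choose a basis $\eta_1,\dots,\eta_q$, where $q\ge1$, of the rational span of the power series $\xi_i(s)-\xi_i(0)$. Ax's theorem \cite{Ax} states that, for $\mathbb Q$-linearly independent power series without constant term, the field $\mathbb C(\eta_1,\dots,\eta_q,e^{\eta_1},\dots,e^{\eta_q})$ has transcendence degree at least $q+1$ over $\mathbb C$. But $\xi=w+Df(\xi)$ shows that each $\eta_i$ is algebraic over $\mathbb C(e^{\eta_1},\dots,e^{\eta_q})$, a contradiction. \hfill$\Diamond$
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof}

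By Proposition \ref{pro:blow}, it suffices to construct a pre-trajectory for given $t_0$ and $x^0$.

\emph{Step 1: moving coordinates.} Put $R:=\|x^0\|+\sqrt n$. By (A2), there is a ball $\Omega=\B(0,\rho)$, with $\rho\in\N$, which contains $F_t^{-1}(Cx+\De v(t))$ for almost every $t\in[t_0,t_0+1]$ and all $\|x\|\le R$. Let $\varphi$ be given by (A0) for $\overline\Omega$, and set
\[
\psi:=1+\|A\|R+\|B\|\varphi+\|\Be v\|.
\]
Choose $I=[t_0,t_1]$ with $\int_I\psi=1/4$. Let $Z:=[0,1)^n$ and $\mathbf 1:=(1,\dots,1)^\top$. For $(t,z)\in I\times\overline Z$, define
\begin{gather*}
\chi(t,z):=x^0+z-\Big(\int_{t_0}^t\psi\Big)\mathbf 1,\qquad\omega(t,z):=C\chi(t,z)+\De v(t),\\
a(t,z):=A\chi(t,z)+\Be v(t)+\psi(t)\mathbf 1.
\end{gather*}
Then $\|\chi\|\le R$, and
\begin{equation}\label{eq:speed}
\text{every component of }a(t,z)+Bf(t,\xi)\text{ lies in }[1,2\psi(t)]\quad\forall\,\xi\in\overline\Omega.
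\end{equation}
The sets $Z^k_t:=\{z\in\overline Z:\omega(t,z)\in P^k_t\}$ are compact and increase with $k$. Put $Z^0_t:=\emptyset$.

Let $\sU$ be the countable set of non-empty finite unions of open balls contained in $\Omega$ with rational centres and radii. A \emph{cube of generation $l$} is a half-open dyadic subcube of $Z$ of side $2^{-l}$. Let $\sS$ be the countable set of maps $Z\to\sU$ that are constant on the cubes of some generation. For non-empty bounded $S\subset\R^n$, put $\kappa(S):=\sup_{b\in\co S}\dist(b,S)$. For $V\in\sU$, put
\[
e(t,z,V):=\sup_{\xi\in V}\|F_t(\xi)-\omega(t,z)\|+\kappa(Bf(t,V)).
\]

\emph{Step 2: a construction at frozen time.} We show that, for almost every $t\in I$, there is an array $(U_{k,j})_{k,j\ge1}$ in $\sS$ such that
\begin{equation}\label{eq:array}
U_{k,j+1}(z)\subset U_{k,j}(z)=U_{k+1,j}(z),\qquad e(t,z,U_{k,j}(z))<1/j\qquad\forall\,z\in Z\cap Z^k_t,\ \forall\,k,j\ge1.
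\end{equation}
Fix $t$. Say that $V\in\sU$ is \emph{supported at $z$} if $V\cap F_t^{-1}(\omega(t,z))$ contains a member of $\sK_t$. Say that it is \emph{$j$-good at $z$} if, in addition, $e(t,z,V)<1/j$. The set $\Omega$ is supported at every point of $\bigcup_kZ^k_t$. We use two facts.
\begin{itemize}
\item[(i)] The points of $Z^k_t$ at which $V$ is $j$-good form a relatively open subset of $Z^k_t$.
\item[(ii)] If $V$ is supported at $z$, then $V$ contains a set $V'\in\sU$ which is $j$-good at $z$.
\end{itemize}
Fact (i) follows from persistence and the continuity of $\omega(t,\cdot)$. For (ii), let $K\subset V$ be a member of $\sK_t$ over $\omega(t,z)$, and let $0<\varepsilon<1/(2j)$. Choose $V'\in\sU$ with $K\subset V'\subset V$, so close to $K$ that $\|F_t-\omega(t,z)\|\le\varepsilon$ on $V'$ and
\[
Bf(t,K)\subset Bf(t,V')\subset Bf(t,K)+\B(0,\varepsilon).
\]
The last set is convex, so $\kappa(Bf(t,V'))\le\varepsilon$, which proves (ii).

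Put $U_{k,0}=U_{0,j}\equiv\Omega$. By induction on $k$ and, for fixed $k$, on $j$, we construct $U_{k,j}\in\sS$ with the following properties.
\begin{itemize}
\item[(G1)] For all cubes $Q$ of some generation, $U_{k,j}$ is constant on $Q$ and its value $U_{k,j}(Q)$ is $j$-good at every point of $\overline Q\cap Z^k_t$.
\item[(G2)] $U_{k,j}(z)\subset U_{k,j-1}(z)$ for all $z\in Z$.
\item[(G3)] $U_{k,j}=U_{k-1,j}$ at all points of $Z$ in some neighbourhood of $Z^{k-1}_t$.
\end{itemize}
These imply \eqref{eq:array}. Property (G1) passes to all later generations, and (G3) is trivial for $j=0$.

Choose a generation $l_0$ on whose cubes $U_{k-1,j}$, $U_{k-1,j-1}$ and $U_{k,j-1}$ are constant, and which is as in (G1) for those of them with positive indices. Let $l\ge l_0$ be large. For a cube $Q$ of generation $l$, with ancestor $Q_0$ of generation $l_0$, there are three cases.

If $\overline Q$ meets $Z^{k-1}_t$, put $U_{k,j}(Q):=U_{k-1,j}(Q_0)$. By (i), the points of $\overline{Q_0}\cap Z^k_t$ at which this set is not $j$-good form a compact set. By (G1) for $U_{k-1,j}$, that compact set is disjoint from $Z^{k-1}_t$, so it misses $\overline Q$ when $l$ is large. For large $l$, (G2) and (G3) at the previous stages also give
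\[
U_{k,j}(Q)\subset U_{k-1,j-1}(Q)=U_{k,j-1}(Q).
\]

If $\overline Q$ meets $Z^k_t$ but not $Z^{k-1}_t$, note that $U_{k,j-1}(Q_0)$ is supported throughout the compact set $\overline{Q_0}\cap Z^k_t$. By (i), (ii) and the Lebesgue number lemma, for large $l$ it contains a set in $\sU$ which is $j$-good throughout $\overline Q\cap Z^k_t$. Take this set as $U_{k,j}(Q)$.

If $\overline Q$ misses $Z^k_t$, put $U_{k,j}(Q):=U_{k,j-1}(Q_0)$.

There are finitely many $Q_0$, so one $l$ serves in all cases, and (G1) and (G2) hold. The closures of the cubes in the last two cases form a compact set disjoint from $Z^{k-1}_t$, which gives (G3).

\emph{Step 3: measurable dependence on time.} The function $e(\cdot,\cdot,V)$ is product measurable, because the suprema and infima defining it can be taken over rational points and rational convex combinations. Fix $k,j$ and three elements of $\sS$ as values of $U_{k,j}$, $U_{k,j+1}$ and $U_{k+1,j}$. The times at which the corresponding condition in \eqref{eq:array} fails form the projection of a product measurable subset of $I\times Z$. This set of times is measurable by Theorem \ref{thm:sel}.

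Give $\sS$ the discrete topology, so that $\sS^{\N\times\N}$ is Polish. Since $\sS$ is countable, the pairs $(t,(U_{k,j}))$ satisfying \eqref{eq:array} form a product measurable set. By Step 2 and Theorem \ref{thm:sel}, there are arrays $(U^t_{k,j})$, measurable in $t$, which satisfy \eqref{eq:array} for almost every $t$.

For such $t$, put $U_j(t,z):=U^t_{k,j}(z)$ if $z\in Z\cap Z^k_t$. By \eqref{eq:array}, this does not depend on $k$. At all other $(t,z)\in I\times Z$, put $U_j(t,z):=\Omega$. Each $U_j$ is product measurable, and $U_{j+1}(t,z)\subset U_j(t,z)$.

\emph{Step 4: approximate solutions.} Fix a point $c(V)\in V$ for each $V\in\sU$. Let $z_j(t):=0$ for $t\le t_0$, and define $z_j$ on $I$, in steps of length $1/j$, by
\begin{gather*}
\zeta_j(t):=z_j(t-1/j),\qquad b_j(t):=Bf\big(t,c(U_j(t,\zeta_j(t)))\big),\\
z_j(t):=\int_{t_0}^t\big(a(s,\zeta_j(s))+b_j(s)\big)\rd s.
\end{gather*}
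By \eqref{eq:speed}, $z_j$ remains in $[0,1/2]^n$, so the definition is legitimate. We also have $\|b_j\|\le\psi$. By the Arzel\`a--Ascoli and Dunford--Pettis theorems, along a subsequence, $z_j$ and $\zeta_j$ converge uniformly to a function $z$, and $b_j$ converges weakly in $L^1$ to a function $b$. From now on $j$ runs through this subsequence.

We have $\dot z=a(\cdot,z)+b$, and every component of $z$ is strictly increasing. Hence, for all but countably many $t$, no component of $z(t)$ is a dyadic rational. For these $t$, every element of $\sS$ is constant near $z(t)$. Consequently,
\begin{equation}\label{eq:const}
\lim_{j\to\infty}|\{t\in I:U^t_{k,i}(\zeta_j(t))\ne U^t_{k,i}(z(t))\}|=0\qquad\forall\,k,i\ge1.
\end{equation}

\emph{Step 5: passage to the limit.} As $\zeta$ runs through $z$ and the $\zeta_j$, the functions $\chi(\cdot,\zeta(\cdot))$ are uniformly bounded and their derivatives are bounded in $L^1$. Lemma \ref{lem:trunc} and \eqref{eq:exh} therefore give
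\[
\varepsilon_k:=\sup_\zeta|\{t\in I:\zeta(t)\notin Z^k_t\}|\to0\quad\text{as }k\to\infty.
\]
Fix $i$, and let $S_i(t)$ be the closed convex hull of $Bf(t,U_i(t,z(t)))$. Suppose that $j\ge i$, that $z(t)$ and $\zeta_j(t)$ lie in $Z^k_t$, and that $U^t_{k,i}$ has the same value at these two points. Then
\[
U_j(t,\zeta_j(t))\subset U_i(t,\zeta_j(t))=U_i(t,z(t)),
\]
and so $b_j(t)\in S_i(t)$. By \eqref{eq:const}, $\limsup_j|\{t:b_j(t)\notin S_i(t)\}|\le2\varepsilon_k$ for every $k$, so this measure tends to $0$. Since $\dist(b_j(t),S_i(t))\le2\psi(t)$, it follows that
\[
\int_I\dist(b_j(t),S_i(t))\,\rd t\to0.
\]
The integral is a convex continuous function of $b_j\in L^1$, hence weakly lower semicontinuous. Thus $b(t)\in S_i(t)$ for almost every $t$ and all $i$.

Put $x(t):=\chi(t,z(t))$, so that $x(t_0)=x^0$ and $\dot x=Ax+b+\Be v$. For almost every $t$, the point $z(t)$ lies in some $Z^k_t$. Then \eqref{eq:array} and $b(t)\in S_i(t)$ provide $\xi_i\in\Omega$ with
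\[
\|Bf(t,\xi_i)-b(t)\|<1/i,\qquad\|F_t(\xi_i)-Cx(t)-\De v(t)\|<1/i.
\]
Any cluster point $\xi\in\overline\Omega$ of $(\xi_i)$ satisfies $Bf(t,\xi)=b(t)$ and $F_t(\xi)=Cx(t)+\De v(t)$. By Theorem \ref{thm:sel}, these two equations have a measurable solution $y:I\to\overline\Omega$, and $f(\cdot,y(\cdot))$ is integrable by (A0). Hence $(v,x,y)$ is a pre-trajectory on $[t_0,t_1)$. \hfill$\Box$

\section{Necessity of convexity for monotone scalar output equations}\label{sec:nec}

Example \ref{ex:zero} relies on a gap in a fibre. We now show that, for monotone scalar output equations, where every fibre is an interval, any failure of convexity destroys existence for some linear part.

\begin{theorem}\label{thm:converse}
Let $p=1$, let $f:\R\to\R^m$ be continuous and independent of $t$, and let $F(\xi)=\xi-Df(\xi)$ be monotone and surjective. The following are equivalent.

{\bf (1)} The set $f(F^{-1}(w))$ is convex for every $w\in\R$.

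{\bf (2)} For all $A,B,\Be,C,\De$, system \eqref{eq:sys} is solvable for every input.

{\bf (3)} For all $A,B,\Be,C,\De$ with $n=3$ and $m_{\rm e}=2$, and every bounded input, there is a pre-trajectory with $x(0)=0$.
\end{theorem}

The input used below has switching times that accumulate at the initial time. This device is familiar from non-uniqueness examples in impact mechanics, see \cite{Ba}.

\begin{proof}
Assumptions (A0)--(A2) hold, so (1) implies (2) by Theorem \ref{thm:main}. Clearly (2) implies (3). Suppose that (1) fails. Then $f$ is not affine on some fibre $F^{-1}(w_0)=[\xi_0,\xi_1]$. Write $\xi=\xi_0+\lambda(\xi_1-\xi_0)$ with $\lambda\in\R$. Choose a linear functional $\ell$ and $\lambda_*\in(0,1)$ such that
\[
\gamma(\lambda):=\ell\big(f(\xi)-(1-\lambda)f(\xi_0)-\lambda f(\xi_1)\big)
\]
satisfies $\gamma(\lambda_*)=2$. Note that $\gamma(0)=\gamma(1)=0$. Let $\varsigma:=1$ if $F$ is non-decreasing and $\varsigma:=-1$ otherwise. With $y=\xi_0+\lambda(\xi_1-\xi_0)$, consider
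\begin{equation}\label{eq:test}
\dot x_1=x_2,\qquad\dot x_2=\lambda+x_3-v_1,\qquad\dot x_3=\gamma(\lambda),\qquad F(y)=w_0-\varsigma x_1.
\end{equation}
Since $y=Df(y)+w_0-\varsigma x_1$, both $\lambda$ and $\gamma(\lambda)$ are affine in $(x_1,f(y))$. So \eqref{eq:test} has the form \eqref{eq:sys}, with the given $D$ and $f$ and with $v=(v_1,1)^\top$.

For $k\ge1$, put $s_k:=2^{-3^k}$, so that $s_{k+1}=s_k^3$. Define
\[
v_1(t):=\lambda_*\ \text{ on }I_k:=[s_{k+1},s_k/2],\qquad v_1(t):=(3s_k-2t)/8\ \text{ on }J_k:=[s_k/2,s_k],
\]
and $v_1:=0$ elsewhere. At a common endpoint, we use the formula of the interval under discussion. Assume that there is a pre-trajectory with $x(0)=0$.

\emph{An energy estimate.} The output equation reads $\lambda\in\Lambda(x_1)$, where $\Lambda(s)$ is a compact interval, and a singleton for all but countably many $s$. We have $\Lambda(0)=[0,1]$. For $s>0$, the set $\Lambda(s)$ lies in $(-\infty,0)$ and tends to $\{0\}$ as $s\downarrow0$. For $s<0$, it lies in $(1,\infty)$ and tends to $\{1\}$ as $s\uparrow0$. Hence $\dot x$ is bounded near $t=0$, and, outside a null set,
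\begin{equation}\label{eq:small}
\dot x_3(t)\to0\quad\text{as }t\to0\text{ with }x_1(t)\ne0.
\end{equation}
The function $V(s):=-\int_0^s\Lambda$ is locally Lipschitz, and $V(s)\ge s^-$. Moreover, $(V\circ x_1)'=-\lambda x_2$ almost everywhere. Indeed, this is the chain rule where $\Lambda(x_1)$ is a singleton, and both sides vanish almost everywhere on each level set of $x_1$. Put
\[
a:=v_1-x_3,\qquad E:=\tfrac12x_2^2+V(x_1)+x_1^+,\qquad H:=\tfrac12x_2^2+V(x_1)+ax_1.
\]
Then $E\ge\frac12x_2^2+|x_1|$, and $E$ vanishes exactly when $x_1=x_2=0$. Since $x_2=O(t)$ and $x_1=O(t^2)$, we have $E(t)=O(t^2)$.

On each $I_k$ and $J_k$ with $k$ large, we have $\dot H=\dot a\,x_1$ and $|\dot a|\le M$, with $M$ independent of $k$. On a subinterval where $0<\mu\le a\le1-\mu$, we have $\mu E\le H\le E$ and thus $|\dot H|\le(M/\mu)H$. For all $s,t$ in that subinterval, therefore,
\begin{equation}\label{eq:energy}
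E(t)\le\mu^{-1}e^{M|t-s|/\mu}E(s).
\end{equation}
For large $k$, this applies to all of $I_k$ with $\mu=\frac12\min\{\lambda_*,1-\lambda_*\}$. We claim that $E(s_k)>0$ for all large $k$.

\emph{Case 1: $E(s_{k+1})=0$.} By \eqref{eq:energy}, $x_1=x_2=0$ on $I_k$. There $\lambda=a=\lambda_*+O(s_k)$, and so $\dot x_3\ge1$. Hence
\[
x_3(s_k/2)\ge s_k/2-O(s_{k+1})>s_k/4.
\]
At the left endpoint of $J_k$, we thus have $a<0$ and $H=0$.

On $J_k$ we have $|a|\le1/2$, and \eqref{eq:small} gives $-1/2\le\dot a\le-1/8$ almost everywhere on $\{x_1\ne0\}$. Where $x_1\ge0$, this yields $\dot H\le-x_1/8$. Where $x_1<0$, it yields $\dot H\le|x_1|/2\le H$. So $\dot H\le H^+$, whence $H\le0$ and $x_1\ge0$ on $J_k$.

The function $x_1$ does not vanish identically on $J_k$. Otherwise $\lambda=a<0$ near the left endpoint, contrary to $\Lambda(0)=[0,1]$. Thus $H(s_k)\le-\frac18\int_{J_k}x_1<0$, and so $E(s_k)>0$.

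\emph{Case 2: $E(s_{k+1})>0$.} By \eqref{eq:energy}, $E>0$ on $I_k$. Let $t_*$ be the first zero of $E$ in $J_k$, or $t_*:=s_k$ if there is none. Since $x_2=0$ almost everywhere on $\{x_1=0\}$, we have $x_1\ne0$ almost everywhere on $[s_{k+1},t_*]$. On this interval, \eqref{eq:small} gives
\[
|x_3|\le O(s_{k+1})+o(s_k)\le s_k/16.
\]
As $s_k/8\le v_1\le s_k/4$ on $J_k$, estimate \eqref{eq:energy} applies on $[s_k/2,t_*]$ with $\mu=s_k/16$. It shows that $E(t_*)>0$, so $t_*=s_k$. Combining the estimates on $I_k$ and $J_k$, we obtain
\begin{equation}\label{eq:rec}
0<E(s_k)\le c\,s_k^{-1}E(s_{k+1}),
\end{equation}
with $c$ independent of $k$.

This proves the claim. Applied to $k+1$, the claim shows that Case 2 occurs for all large $k$. By \eqref{eq:rec}, the positive numbers $e_k:=E(s_k)/s_k$ then satisfy $e_k\le c\,s_ke_{k+1}\le e_{k+1}$ for all large $k$. But $e_k=O(s_k)\to0$, a contradiction. Hence (3) fails.
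\end{proof}

\begin{example}
Let $D=(1,0)$, $f_1(\xi)=\min\{\xi^+,1\}$ and $f_2=\min\{f_1,1-f_1\}$. Then $f$ is bounded and piecewise affine, $F$ is monotone of degree one, and $f(F^{-1}(0))=f([0,1])$ is not convex. By Theorem \ref{thm:converse}, existence fails for some linear part and some input. So the null set in Theorem \ref{thm:generic} cannot be omitted, and the rank bound in Corollary \ref{cor:all} cannot be raised to $2$.

For $p\ge2$, append $p-1$ further outputs, equal to a further input $d'$ which is unrectifiable in $\R^{p-1}$ (Example \ref{ex:dither}). The enlarged system still has no solution. Its map $F$ is Lipschitz, radially unbounded and of degree one, and $\De v$ satisfies \eqref{eq:unrect} with $\R^{p-2}$ in place of $\R^{p-1}$. The dimension $p-1$ in the hypothesis of Theorem \ref{thm:rough} therefore cannot be lowered. \hfill$\Diamond$
\end{example}

\appendix
\section{Appendix}

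\subsection{Projection along a generic line}

Call a set \emph{$p$-smooth} if it is covered by countably many $C^\infty$ submanifolds of dimension at most $p$.

\begin{lemma}\label{lem:line}
Let $\Gamma\subset\R^q$ be $p$-smooth, where $q>p$. For almost every $d'\in\R^{q-1}$, the map $\pi:\R^{q-1}\times\R\to\R^{q-1}$, $(z',s)\mapsto z'-sd'$, has countable fibres on $\Gamma$, and $\pi(\Gamma)$ is $p$-smooth.
\end{lemma}
\begin{proof}
We may assume that $\Gamma$ is the common zero set, in an open set $O$, of smooth functions $h^1,\dots,h^r$ with independent gradients, where $r\ge q-p\ge1$. Write $\partial_d$ for the derivative in the direction $d\in\R^q$. For $0\le k\le q$, put $h_k(z,d):=\partial_d^kh^1(z)/k!$. With gradients written as rows,
\[
\nabla_dh_0=0,\qquad\nabla_dh_k=\nabla_zh_{k-1}\quad(k\ge1).
\]
For non-empty $J\subset\{0,\dots,q\}$, let $S_J\subset O\times\R^q$ be the manifold on which the $h_k$, $k\in J$, vanish and have independent differentials. By Sard's theorem, almost every $d$ is a regular value of all the projections $S_J\to\R^q$, $(z,d)\mapsto d$.

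For such $d$, we claim that $h_0(\cdot,d),\dots,h_q(\cdot,d)$ have no common zero. Suppose that $z$ is one. Choose $J$ so that the differentials indexed by $J$ form a basis of the span of all $q+1$ differentials at $(z,d)$. By regularity, there is a $q\times q$ matrix $L$ such that every $\rd h_k$ annihilates all vectors $(L\delta,\delta)$. With $a_k:=\nabla_zh_k(z,d)$, this reads $a_0L=0$ and $a_kL=-a_{k-1}$. Hence
\[
a_qL^q=\pm a_0\ne0\quad\text{and}\quad a_qL^{q+1}=0.
\]
This is impossible, since $L^q$ and $L^{q+1}$ have the same left kernel.

The absence of a common zero is invariant under scaling of $d$, so it holds for $d=(d',1)$ with almost every $d'$. Fix such a $d$, which spans $\ker\pi$. For $z\in\Gamma$, let $k\in\{1,\dots,q\}$ be least such that $\partial_d^kh^i(z)\ne0$ for some $i$. If $k=1$, then $z$ lies in the open subset of $\Gamma$ to which $d$ is not tangent. If $k\ge2$, then $d$ is tangent to $\Gamma$ at $z$, and, with $g:=\partial_d^{k-1}h^i$, the point $z$ lies in the submanifold
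\[
\{z\in\Gamma:\ g(z)=0,\ \partial_dg(z)\ne0,\ \rd(g|_\Gamma)(z)\ne0\},
\]
to which $d$ is nowhere tangent. Thus $\Gamma$ is covered by finitely many submanifolds of dimension at most $p$ on which $\pi$ is an immersion. It is therefore covered by countably many on which $\pi$ is an embedding, and both assertions follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:generic}}

The compact connected subsets of $\overline{\B(0,l)}$ of diameter at least $1/l$ form a compact set in the Hausdorff metric. So the maps which are constant on at least one of them form a closed subset of $C(\R^p,\R^p)$, and the maps which are not light form a Borel set. The Borel $\sigma$-algebra of this space is generated by the point evaluations. Hence
\[
\mathcal E:=\{(t,D):\xi\mapsto\xi-Df(t,\xi)\text{ is not light}\}
\]
is product measurable. By Fubini's theorem, it suffices to show that its section $\mathcal E_t$ is null whenever the graph $\Gamma$ of $f(t,\cdot)$ is $p$-smooth.

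For $1\le j\le m$ and $d_j=(e_j,c_j)\in\R^p\times\R^{j-1}$, let $\pi_j:\R^{p+j}\to\R^{p+j-1}$ be the map $(z',s)\mapsto z'-sd_j$. Then $\pi_1\circ\dots\circ\pi_m=(I,-D)$, where the columns of $D$ are given recursively by
\[
D_j=e_j-\sum_{i<j}c_{j,i}D_i.
\]
Apply Lemma \ref{lem:line} $m$ times. For almost every $d_m$, then almost every $d_{m-1}$, and so on, $(I,-D)$ has countable fibres on $\Gamma$, and so $D\notin\mathcal E_t$. The Borel set of parameters $(e,c)$ with $D\in\mathcal E_t$ is therefore null. Fix $c$ for which its section is null. As $e\mapsto D$ is then a linear bijection, $\mathcal E_t$ is null. \hfill$\Box$

\end{document}
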